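# A SYMMETRIC COUNTERPART OF THE RESTRICTED ADDITIVE SCHWARZ METHOD FOR COMPLEMENTARITY PROBLEMS AND LINEAR SYSTEMS WITH AN M-MATRIX

Claude

*Autonomous unpublished manuscript*

### Abstract

The restricted additive Schwarz method (RAS) is nonsymmetric even for symmetric problems. We study a Schwarz iteration that solves on the subdomains and on their intersections, for complementarity problems with a nonsingular $M$-matrix $A$ and a continuous, diagonal, nondecreasing source term. For linear systems it is given by an inclusion–exclusion sum $B$ of local inverses, which is symmetric whenever $A$ is. The iteration converges globally without damping. Started from a subsolution or a supersolution, it is at least as accurate as RAS at every node and every step, and enlarging the subdomains never makes it worse. Both comparisons also hold for the spectral radius of the linear iteration.

The main result concerns symmetric $M$-matrices. If each node lies in at most $N$ subdomains and $B_{AS}$ is the additive Schwarz preconditioner, then $B_{AS}/(750N^2)\preceq B\prec 2A^{-1}$. The order $N^2$ is best possible. For these matrices, every condition number bound for additive Schwarz, with any Galerkin coarse space, therefore passes to $B$ up to a factor $O(N^2)$.

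*Mathematics subject classification:* 65N55, 65F08, 65K15, 60J10.

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Symmetric preconditioner, Inclusion–exclusion, Reversible random walk.

## 1. Introduction

This paper deals with the nonlinear complementarity problem (NCP) of finding $u\in R^n$ with

$$u\ge\phi,\qquad F(u)\ge0,\qquad (u-\phi)^TF(u)=0,\qquad F(u)=Au+f(u).\tag{1.1}$$

Throughout, $A$ is a nonsingular $M$-matrix and $f(u)=(f_x(u_x))_x$, where each $f_x:R\to R$ is continuous and nondecreasing. We allow $\phi_x=-\infty$, in which case the condition at $x$ is $F_x(u)=0$. Thus (1.1) covers discrete obstacle problems with reaction terms as well as linear systems $Au=b$.

Two parallel Schwarz methods are in common use for such problems. The additive Schwarz method (AS) preserves symmetry and has an extensive theory of coarse spaces [4,11,14], but as an iteration it generally needs damping. The restricted method of Cai and Sarkis [3] is usually faster [5]. Its undamped convergence for $M$-matrices was proved by Frommer and Szyld [6] and extended to (1.1) by Xu, Huang, Xie and Sun [16]. However, RAS is nonsymmetric. It is therefore not a valid preconditioner for conjugate gradients, and its two-level analysis needs separate arguments, such as those of [13] for a particular spectral coarse space. Moreover, [6,16] obtain monotonicity of its spectral radius in the overlap only under a hypothesis on the Perron vector.

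The conclusion of [16] asks for a symmetric modification of RAS. Known symmetric variants apply the restriction on both sides of the local inverse [3], use harmonic overlaps [2], or use Robin local problems [7]. To our knowledge, none of them has been shown both to be at least as fast as RAS and to inherit the bounds of AS, for all symmetric $M$-matrices and all decompositions. We show that both properties hold for the matrix

$$B=\sum_iG_{S_i}-\sum_{i<j}G_{S_i\cap S_j}+\sum_{i<j<l}G_{S_i\cap S_j\cap S_l}-\cdots,\tag{1.2}$$

where the $S_i$ are the subdomains and $G_V$ is the local inverse of $A$ on $V$. We also construct an order preserving iteration for (1.1) whose linear case is (1.2). The price is the additional solves on the intersections.

Formula (1.2) has a history outside domain decomposition. For chordal covers it is the local inverse formula of Johnson and Lundquist [8], which Strang and MacNamara [12] suggest as a preconditioner. Johnson, Chernyak and Chertkov [9] use the same weights to approximate determinants. They observe that each closed walk contained in some block is then counted exactly once, and they also mention preconditioning as a possible use. Our path formula for $B$ is their observation applied to open paths. Making the iterate harmonic in the overlap is an idea of [2]. The contributions of this paper are the nonlinear iteration, the comparison theorems and, above all, the inequality

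$$\frac1{750N^2}\sum_iG_{S_i}\preceq B\prec2A^{-1}$$

for symmetric $A$, where $N$ is the largest number of subdomains containing a node. The constants do not depend on the entries of $A$, on the number or shape of the subdomains, or on the width of the overlap.

Section 2 describes the method and Section 3 proves its global convergence. Section 4 compares it with RAS and treats the effect of overlap. Section 5 proves the main inequality. Section 6 gives examples on sharpness, and Section 7 concludes.

## 2. Inclusion–Exclusion Schwarz Method

Let $S=\{1,\dots,n\}=S_1\cup\dots\cup S_m$ be any cover by nonempty sets, and put $[m]=\{1,\dots,m\}$. Define

$$L(x)=\{i:x\in S_i\},\qquad N=\max_x|L(x)|,\qquad S_\sigma=\bigcap_{i\in\sigma}S_i\quad(\emptyset\ne\sigma\subseteq[m]).$$

The symbol $\le$, absolute values and positive parts are understood entrywise. The symbols $\preceq$ and $\prec$ compare quadratic forms. For $V\subseteq S$, let $R_V$ be the restriction to $V$, and let $G_V=R_V^T(R_VAR_V^T)^{-1}R_V$, with $G_\emptyset=0$. We write $G_i=G_{S_i}$ and

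$$B_{AS}=\sum_{i=1}^mG_i,\qquad B_\sigma=\sum_{\emptyset\ne\alpha\subseteq\sigma}(-1)^{|\alpha|+1}G_{S_\alpha},\qquad B=B_{[m]},\qquad T=I-BA.$$

Let $D=\operatorname{diag}(A)$ and $J=I-D^{-1}A$. Then $J\ge0$ and $\rho(J)<1$; see [1]. A *path* is a finite sequence $x_0,\dots,x_k$ of nodes, with weight $J_{x_0x_1}\cdots J_{x_{k-1}x_k}$. It is *covered* if a single subdomain contains all its nodes.

**Lemma 2.1.** *The entry $(BD)_{xy}$ is the total weight of the covered paths from $x$ to $y$. The entry $T_{xy}$ is the total weight of the uncovered paths from $x$ to $y$ that become covered when the last node is deleted. Moreover,*

$$0\le G_i\le B,\qquad D^{-1}\le B\le A^{-1},\qquad I-BA\ge0,\qquad I-AB\ge0.\tag{2.1}$$

*Proof.* By the Neumann series, $(G_VD)_{xy}$ is the total weight of the paths from $x$ to $y$ within $V$. A path contained in exactly $l$ subdomains has coefficient $\sum_{k=1}^l(-1)^{k+1}\binom lk$ in $BD$. This coefficient is $1$ for $l\ge1$ and $0$ for $l=0$. The first assertion and the bounds on $B$ follow.

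Put $Q=BD$, so that $T=QJ-(Q-I)$. The matrix $QJ$ counts the paths of positive length that are covered after deletion of the last node, while $Q-I$ counts the covered paths of positive length. This gives the formula for $T$. Deleting the first node instead shows that $I-AB=D(JQ-(Q-I))D^{-1}\ge0$. $\square$

In these terms, AS counts a path once for every subdomain containing it. RAS counts it once if it stays in the subdomain that owns its first node, and otherwise not at all. The matrix $B$ also counts each path at most once, but by a rule that is invariant under reversal of the path.

We now return to the NCP. Put

$$\mathcal M_x(u)=\min\{u_x-\phi_x,\ F_x(u)\},$$

so that (1.1) reads $\mathcal M(u)=0$. For any $V\subseteq S$ and any prescribed values of $w$ outside $V$, the equations $\mathcal M_x(w)=0$, $x\in V$, have exactly one solution. Indeed, solving the $x$th equation for $w_x$ defines a Jacobi map whose increments are bounded by $J|w-w'|$, so it is a contraction in a weighted max norm. We denote the solution of (1.1) by $\bar u$.

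**Algorithm 2.1 (Inclusion–Exclusion Schwarz Method).** Given $u^k$, compute $u^{k+1}=\Phi(u^k)$ as follows.

*Substep 1 (initialization):* Set $z^\emptyset=u^k$.

*Substep 2 (local problems):* For nonempty $\sigma\subseteq[m]$, in order of increasing $|\sigma|$ and in parallel for equal $|\sigma|$, find $z^\sigma$ such that

$$\mathcal M_x(z^\sigma)=0\quad(x\in S_\sigma),\qquad z^\sigma_y=z_y^{\sigma\cap L(y)}\quad(y\notin S_\sigma).\tag{2.2}$$

*Substep 3 (restricted prolongation):* Set $u^{k+1}_x=z^{L(x)}_x$ for all $x\in S$.

If $y\notin S_\sigma$, then $\sigma\cap L(y)$ is a proper subset of $\sigma$, so the data in (2.2) are available. The identity $z^\sigma_y=z_y^{\sigma\cap L(y)}$ holds trivially for $y\in S_\sigma$ too. In particular, $u^{k+1}=z^{[m]}$.

Only those $\sigma$ that are intersections of sets $L(x)$ need to be computed, so there are at most $N$ stages. For a tensor product decomposition in $d$ dimensions in which only consecutive intervals overlap, there are at most $d+1$. In two dimensions one solves on the subdomains, then on the overlap strips, and then on the corner patches.

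**Lemma 2.2.** *For all $r\in R^n$ and all nonempty $\sigma$,*

$$(B_\sigma r)_y=(B_{\sigma\cap L(y)}r)_y\quad(y\in S),\qquad (AB_\sigma r)_x=r_x\quad(x\in S_\sigma).\tag{2.3}$$

*Consequently, for the linear system $Au=b$ we have $\Phi(u)=u+B(b-Au)$.*

*Proof.* The vector $G_{S_\alpha}r$ vanishes at $y$ unless $\alpha\subseteq L(y)$, which gives the first identity. If $x\in S_\sigma$ and $\emptyset\ne\alpha\subseteq\sigma$, then $(AG_{S_\alpha}r)_x=r_x$. The signs in $B_\sigma$ add up to one, which gives the second identity. In the linear case, the vectors $u+B_\sigma(b-Au)$ therefore solve (2.2). $\square$

Hence, for linear systems, all local solves can be carried out at the same time.

## 3. Global Convergence of Algorithm 2.1

For $\omega>0$ let $\|u\|_\omega=\max_x|u_x|/\omega_x$, and use the same symbol for the induced matrix norm. We begin with a comparison principle, a one-sided form of [16, Lemma 3.6].

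**Lemma 3.1.** *Let $\mathcal M_x(w)\le0\le\mathcal M_x(w')$ for $x\in V$. Suppose that $Ap=0$ on $V$ and $p\ge(w-w')^+$ outside $V$. Then $p\ge(w-w')^+$ everywhere. In particular, $w\le w'$ outside $V$ implies $w\le w'$.*

*Proof.* Put $e=(w-w')^+$ and let $x\in V$. If $e_x=0$, then $(Ae)_x\le0$, since the off-diagonal entries of $A$ are nonpositive. If $e_x>0$, then $w_x>w'_x\ge\phi_x$. Hence $F_x(w)\le0\le F_x(w')$, and

$$(Ae)_x\le(A(w-w'))_x\le f_x(w'_x)-f_x(w_x)\le0.$$

Thus $A(p-e)\ge0$ on $V$ and $p-e\ge0$ outside $V$. Since $R_VAR_V^T$ has a nonnegative inverse, $p\ge e$. The last assertion is the case $p=0$. $\square$

**Theorem 3.1.** *For all $u,v\in R^n$,*

$$(\Phi(u)-\Phi(v))^+\le T(u-v)^+.\tag{3.1}$$

*In particular, $\Phi$ is order preserving. For every $u^0$, the iterates satisfy*

$$|u^k-\bar u|\le T^k|u^0-\bar u|,\tag{3.2}$$

*and $\|T\|_\omega<1$ for every $\omega>0$ with $A\omega>0$. Hence $u^k\to\bar u$.*

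*Proof.* Let $z^\sigma$ and $\tilde z^\sigma$ be generated from $u$ and $v$, and put $p^\sigma=(I-B_\sigma A)(u-v)^+$. We show by induction on $|\sigma|$ that $(z^\sigma-\tilde z^\sigma)^+\le p^\sigma$. For $\sigma=\emptyset$ this is an equality. For $\sigma\ne\emptyset$ it holds outside $S_\sigma$ by (2.2), (2.3) and the induction hypothesis. By (2.3), $Ap^\sigma=0$ on $S_\sigma$, so Lemma 3.1 completes the step. The case $\sigma=[m]$ is (3.1).

Adding (3.1) to the same inequality with $u$ and $v$ exchanged gives $|\Phi(u)-\Phi(v)|\le T|u-v|$. Since $\Phi(\bar u)=\bar u$, this proves (3.2). Finally, (2.1) gives $T\ge0$ and $T\omega\le\omega-D^{-1}A\omega<\omega$. $\square$

## 4. Comparison with RAS and the Effect of Overlap

Let $W_1,\dots,W_m$ be nonnegative diagonal matrices with $\sum_iW_i\le I$. With $z^{\{i\}}$ computed from $u$ by (2.2), define

$$\Psi(u)=u+\sum_iW_i(z^{\{i\}}-u),\qquad T_\Psi=I-\sum_iW_iG_iA.\tag{4.1}$$

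If the $W_i$ are the indicator matrices of a partition into sets $S_{i,0}\subseteq S_i$, then $\Psi$ is the RAS method of [16]. If $W_i$ is $1/N$ times the indicator matrix of $S_i$, then $\Psi$ is damped AS.

Each component of $\Psi(u)$ is a convex combination of the corresponding components of $u$ and of the $z^{\{i\}}$. So $\Psi$ is order preserving by Lemma 3.1. Also $T_\Psi\ge0$, because $I-G_iA\ge0$ for each $i$.

We call $u$ a *subsolution* if $\mathcal M(u)\le0$ and a *supersolution* if $\mathcal M(u)\ge0$. For example, a finite obstacle $\phi$ is a subsolution.

**Lemma 4.1.** *If $u$ is a subsolution, then every $z^\sigma$ is a subsolution, and $z^\alpha\le z^\sigma$ for $\alpha\subseteq\sigma$. If $u$ is a supersolution, then every $z^\sigma$ is a supersolution, and the inequality is reversed.*

*Proof.* We treat subsolutions, by induction on $|\sigma|$. The other case is analogous. Let $\alpha\subsetneq\sigma$. For $y\notin S_\sigma$, the induction hypothesis gives

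$$z^\alpha_y=z_y^{\alpha\cap L(y)}\le z_y^{\sigma\cap L(y)}=z^\sigma_y.$$

On $S_\sigma$ we have $\mathcal M(z^\alpha)\le0=\mathcal M(z^\sigma)$. Hence $z^\alpha\le z^\sigma$ by Lemma 3.1.

Now let $y\notin S_\sigma$ and take $\alpha=\sigma\cap L(y)$. Then $z^\sigma\ge z^\alpha$, with equality at $y$. Therefore $\mathcal M_y(z^\sigma)\le\mathcal M_y(z^\alpha)\le0$. $\square$

The next lemma is an instance of the comparison of weak splittings of different types; see Woźnicki [15]. It applies here because both $I-BA$ and $I-AB$ are nonnegative.

**Lemma 4.2.** *If $C\le B$ and $I-CA\ge0$, then $\rho(T)\le\rho(I-CA)$.*

*Proof.* The nonnegative matrix $I-AB$ is similar to $T$. So there is a nonzero $r\ge0$ with $(I-AB)r=\rho(T)r$. The vector $w=A^{-1}r$ is nonnegative and nonzero, and

$$(I-CA)w=w-Cr\ge w-Br=\rho(T)w.$$

Iterating this inequality gives the assertion. $\square$

**Theorem 4.1.** *Let $\Psi$ be any method of the form (4.1). Let $\Phi'$ and $T'$ belong to a second cover $\{S'_j\}$ such that each $S_i$ is contained in some $S'_j$.*

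(i) *For every subsolution $u^0$ and all $k\ge0$,*

$$\Psi^k(u^0)\le\Phi^k(u^0)\le(\Phi')^k(u^0)\le\bar u.$$

*For a supersolution, all these inequalities are reversed.*

(ii) $\rho(T')\le\rho(T)\le\rho(T_\Psi)$.

(iii) *Suppose that $S=\bigcup_iS_{i,0}$, and that $S_i$ contains all nodes within $\delta$ steps of $S_{i,0}$ in the undirected graph of $A$. Then $\rho(T)\le\rho(J)^{2\delta+1}$.*

*Proof.* (i) Let $u$ be a subsolution. By Lemma 4.1, $\Phi(u)$ is a subsolution that dominates $u$ and every $z^{\{i\}}$. Hence $\Psi(u)\le\Phi(u)$.

Choose $j(i)$ with $S_i\subseteq S'_{j(i)}$, and let $\tilde z$ denote the local solutions for the second cover. We claim that $z^\sigma\le\tilde z^{j(\sigma)}$, which is trivial for $\sigma=\emptyset$. For $y\notin S_\sigma$, induction and Lemma 4.1 give

$$z^\sigma_y=z_y^{\sigma\cap L(y)}\le\tilde z_y^{j(\sigma\cap L(y))}\le\tilde z_y^{j(\sigma)}.$$

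Both vectors solve the NCP on $S_\sigma\subseteq S'_{j(\sigma)}$, so Lemma 3.1 proves the claim. Hence $\Phi(u)\le\tilde z^{j([m])}\le\Phi'(u)$.

The three maps are order preserving, and $\Phi$ and $\Phi'$ preserve subsolutions. The first two inequalities follow by induction on $k$. The last is Lemma 3.1 with $V=S$. Supersolutions are treated in the same way.

(ii) By (2.1), $\sum_iW_iG_i\le B$. By the path formula, $B\le B'$. Apply Lemma 4.2 to each of the two covers.

(iii) A path of positive weight with at most $2\delta$ steps stays within $\delta$ steps of a middle node, so it is covered. Thus $C=\sum_{k=0}^{2\delta}J^kD^{-1}\le B$. Since $I-CA=J^{2\delta+1}\ge0$, Lemma 4.2 applies. $\square$

Unlike the corresponding results for RAS in [6,16], part (ii) needs no hypothesis on Perron vectors.

## 5. The Symmetric Case

In this section $A$ is a **symmetric** nonsingular $M$-matrix, and hence positive definite.

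**Lemma 5.1.** *The matrix $B$ is symmetric positive definite. The eigenvalues of $BA$ lie in $[1-\rho(T),1+\rho(T)]$, and $\rho(T)\le1-\lambda_{\min}(B_{AS}A)/N$.*

*Proof.* Symmetry is clear from the definition. So $BA=I-T$ has real eigenvalues, and the first two assertions follow from $\rho(T)<1$. The matrix $I-B_{AS}A/N$ is of the form $T_\Psi$. It is nonnegative and has real spectrum, so its spectral radius is its largest eigenvalue. Now use Theorem 4.1(ii). $\square$

Lemma 5.1 compares only the smallest eigenvalues of $BA$ and $B_{AS}A$. To allow an arbitrary coarse space, we must compare the two quadratic forms on every vector. We do so by cutting the trajectory of a random walk greedily into covered pieces. Each local solution $G_ir$ will be expressed through $Br$ as the difference of two sums, taken along cuttings that start at different times. Reversibility will force these cuttings to merge quickly.

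### 5.1. The random walk and its cuttings

Replace $A$ by $c\,\Omega A\Omega$, where $\Omega=\operatorname{diag}(A^{-1}\mathbf 1)$ and $c>0$. This changes all the $G_V$ by the same congruence. To compare $B$ with $B_{AS}$, we may therefore assume that

$$\kappa=A\mathbf 1>0,\qquad \sum_x\kappa_x=1.$$

Let $X_0,\dots,X_{\zeta-1}$ be the walk that moves from $x$ to $y$ with probability $J_{xy}$ and is killed with the remaining probability $\kappa_x/a_{xx}$. From time $\zeta$ on, it stays in a cemetery state, which lies in no subdomain and at which all vectors vanish. The lifetime $\zeta$ has finite mean.

Write $\mathbb P_x$ for the law with $X_0=x$, put $\mathbb P=\sum_x\kappa_x\mathbb P_x$, and let $(\mathcal F_t)$ be the natural filtration. Under $\mathbb P$, the trajectory $x_0,\dots,x_k$ has probability

$$\kappa_{x_0}\kappa_{x_k}\prod_{t=1}^k|a_{x_{t-1}x_t}|\Big/\prod_{t=0}^ka_{x_tx_t},$$

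where consecutive nodes are distinct. So $\mathbb P$ is invariant under time reversal.

For $t<\zeta$, define the past $X^{t-}=(X_t,X_{t-1},\dots,X_0)$ and the future $X^{t+}=(X_t,\dots,X_{\zeta-1})$. Splitting the above product at $t$ shows that, for every function $\psi\ge0$ of two paths,

$$\mathbb E\sum_{t<\zeta}\psi(X^{t-},X^{t+})=\sum_xa_{xx}\,(\mathbb E_x\otimes\mathbb E_x)\,\psi.\tag{5.1}$$

An interval of times is called covered if the corresponding part of the trajectory is. For $t<\zeta$, let $\beta(t)$ be the first $s>t$ such that $[t,s]$ is not covered, and put $\beta(\zeta)=\zeta$. The map $\beta$ is nondecreasing. If $\tau_i$ is the first time at which the walk is outside $S_i$, then $\beta(0)=\max_i\tau_i$. The path expansions of Section 2 read

$$(Br)_x=\mathbb E_x\sum_{t<\beta(0)}(D^{-1}r)(X_t),\qquad (Tp)_x=\mathbb E_x\,p(X_{\beta(0)}),\qquad (G_iAp)_x=p_x-\mathbb E_x\,p(X_{\tau_i}).\tag{5.2}$$

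We need four further notions.

* The *cutting* from $t$ is $C(t)=\{t,\beta(t),\beta(\beta(t)),\dots\}$. With $c_0=0$ and $c_{k+1}=\beta(c_k)$, the *pieces* are the covered intervals $\Pi_k=[c_k,c_{k+1})$. They are empty once $c_k=\zeta$.
* The *break times* $b_1<\dots<b_q=\zeta$ are the distinct values of $\beta$. Put $b_0=0$, and $b_j=\zeta$ for $j>q$. The $b_j$ and the $c_k$ are stopping times, and each $c_k$ is one of the $b_j$.
* For $0\le j<q$, the time $b_{j+1}$ is a *meeting time* if $\beta(b_j)=b_{j+1}$. This event is determined at time $b_{j+1}$. Note that $\zeta$ is always a meeting time.
* The *type* of a trajectory starting at $x$ is the least $i\in L(x)$ with $\tau_i=\beta(0)$.

**Lemma 5.2.** *Let $t<\zeta$.*

(a) *If $b_{j+1}$ is a meeting time and $t\le b_j$, then $b_{j+1}\in C(t)$.*

(b) *The interval $(t,\beta(t)]$ contains at most $N$ break times.*

(c) *If $X^{t-}$ and $X^{t+}$ have the same type, then $\beta(t)$ is a meeting time.*

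*Proof.* (a) Let $s$ be the last element of $C(t)$ with $s\le b_j$. Then $b_j<\beta(s)\le\beta(b_j)=b_{j+1}$. Since $\beta(s)$ is a break time, it equals $b_{j+1}$.

(b) By monotonicity, a break time $b\in(t,\beta(t)]$ equals $\beta(s)$ for some $s\le t$. Then some $S_i$ contains $X_s,\dots,X_{b-1}$ but not $X_b$. So $b$ is the first exit time from $S_i$ after $t$, and $i\in L(X_t)$. There are at most $N$ such times.

(c) Let $i$ be the common type, and let $\beta(t)=b_{j+1}$. Suppose that $b_j>t$. Then $b_j=\beta(s)$ for some $s<t$, so $[s,t]$ is covered. Since the past has type $i$, the walk lies in $S_i$ during $[s,t]$. Since the future has type $i$, it remains there until time $\beta(t)-1$. Hence $\beta(s)\ge\beta(t)$, a contradiction. Thus $b_j\le t$, and $b_j<\beta(b_j)\le\beta(t)=b_{j+1}$. $\square$

For a process $(\xi_t)$, define the seminorm

$$\|\xi\|_*=\Big(\mathbb E\sum_k\max_{t\in\Pi_k}\xi_t^2\Big)^{1/2},$$

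where an empty maximum is zero. It is finite for bounded processes. For a vector $v$, let $\|v\|_*$ be the seminorm of the process $v(X_t)$. This is a norm on $R^n$, because $\kappa>0$.

### 5.2. Sums up to the next meeting time

Let $g_t\ge0$ be a fixed bounded function of the future $X^{t+}$. Assume that every covered interval contains at most one $t$ with $g_t\ne0$. For $j<q$, let $\eta_j$ be the first meeting time strictly after $b_j$, and put $\eta_j=\zeta$ otherwise. Define

$$U_j=\mathbb E\Big[\sum_{b_j\le t<\eta_j}g_t\,\Big|\,\mathcal F_{b_j}\Big],\qquad Y_t=U_j\quad(b_j\le t<b_{j+1}),\qquad Y_\zeta=0.\tag{5.3}$$

The $U_j$ are nonnegative and uniformly bounded, and they vanish for $j\ge q$.

**Lemma 5.3.** *There is a function $Z$ of a trajectory such that*

$$Y_{\beta(t)}=Z(X^{t+})\qquad(t<\zeta).\tag{5.4}$$

*Moreover, $\|Y\|_*\le128N\|g\|_*$.*

*Proof.* *Step 1: dependence on the future only.* The break times later than $\beta(t)$ are values $\beta(s)$ with $s>t$. They are therefore determined by $X^{t+}$, and so is the subset of meeting times among them. Hence, when $b_j=\beta(t)$, the sum in (5.3) is a fixed function of $X^{t+}$. By the Markov property, its conditional expectation at time $\beta(t)$ is a fixed function of $X_t,\dots,X_{\beta(t)}$. This proves (5.4).

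*Step 2: an energy inequality.* Let $\chi_j=1$ if $j<q$ and $b_{j+1}$ is not a meeting time, and let $\chi_j=0$ otherwise. Define $d_j\ge0$ and $\mathcal E\ge0$ by

$$d_j^2=U_j^2+U_{j+1}^2-2\chi_jU_jU_{j+1},\qquad \mathcal E^2=\mathbb E\sum_jd_j^2.$$

Then

$$|U_j-U_{j+1}|\le d_j,\qquad\text{and}\qquad U_{j+1}\le d_j\ \text{ if $b_{j+1}$ is a meeting time.}\tag{5.5}$$

Since $\chi_j$ is $\mathcal F_{b_{j+1}}$-measurable, (5.3) gives

$$U_j=\mathbb E\Big[\sum_{b_j\le t<b_{j+1}}g_t+\chi_jU_{j+1}\,\Big|\,\mathcal F_{b_j}\Big].$$

Multiply by $U_j$, take expectations and sum over $j$. The sums converge absolutely, as $q\le\zeta$. Each piece contains at most one nonzero $g_t$, so

$$\mathcal E^2\le2\,\mathbb E\sum_j(U_j^2-\chi_jU_jU_{j+1})=2\,\mathbb E\sum_{t<\zeta}Y_tg_t\le2\|Y\|_*\|g\|_*.\tag{5.6}$$

It remains to bound $\|Y\|_*$ in terms of $\mathcal E$. Put $\Delta_k^2=\sum_{j:\,b_j\in\Pi_k}d_j^2$, so that $\mathbb E\sum_k\Delta_k^2=\mathcal E^2$. By Lemma 5.2(b), the sum defining $\Delta_k^2$ has at most $N$ terms. Hence (5.5) gives

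$$|Y_t-Y_{c_k}|\le\sqrt N\,\Delta_k\qquad(c_k\le t\le c_{k+1}).\tag{5.7}$$

*Step 3: good trajectories.* Let $\nu_x$ be the expected number of $k$ with $X_{c_k}=x$, and put $\theta=D^{-1}\nu$. By (5.2), a piece starting at $y$ visits $x$ on average $B_{yx}a_{xx}$ times. By (5.1), the whole trajectory visits $x$ on average $a_{xx}$ times. Thus $\sum_y\nu_yB_{yx}=1$. Since $B$ is symmetric, we obtain

$$\mathbb E_x\Theta=(B\nu)_x=1,\qquad\text{where }\ \Theta=\sum_{t<\beta(0)}\theta(X_t).$$

Call a trajectory from $x$ *good* if $\Theta\le3$ and its type has $\mathbb P_x$-probability at least $1/(3N)$. The first condition fails with probability at most $1/3$, by Markov's inequality. The second fails with probability at most $1/3$, since there are at most $N$ types. Therefore

$$\mathbb P_x(\text{good})\ge1/3\qquad(x\in S).\tag{5.8}$$

Let $\mathcal G$ be the set of times $t<\zeta$ at which $X^{t+}$ is good and has the same type as $X^{t-}$. Given a good trajectory from $x$, an independent trajectory from $x$ has the same type with probability at least $1/(3N)$. So (5.1) and (5.4) yield

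$$\sum_x\nu_x\,\mathbb E_x[Z^2;\text{good}]\le3N\,\mathbb E\sum_{t\in\mathcal G}\theta(X_t)\,Y_{\beta(t)}^2.$$

Group the times $t\in\mathcal G$ according to the value $\beta(t)=b_{j+1}$. This value is a meeting time by Lemma 5.2(c), so $Y_{\beta(t)}^2\le d_j^2$ by (5.5). If $t_0$ is the first time in a group, then the group lies in $[t_0,\beta(t_0))$. As $X^{t_0+}$ is good, the sum of $\theta(X_t)$ over the group is at most $3$. Consequently,

$$\sum_x\nu_x\,\mathbb E_x[Z^2;\text{good}]\le9N\mathcal E^2.\tag{5.9}$$

*Step 4: conclusion.* Let $\gamma_k$ be the indicator of the event that $c_k<\zeta$ and $X^{c_k+}$ is good. By (5.4) and the strong Markov property, the left side of (5.9) equals $\mathbb E\sum_k\gamma_kY_{c_{k+1}}^2$. Since $Y_{c_k}$ is $\mathcal F_{c_k}$-measurable, (5.8), (5.7) and (5.9) give

$$\Big(\mathbb E\sum_kY_{c_k}^2\Big)^{1/2}\le\sqrt3\,\Big(\mathbb E\sum_k\gamma_kY_{c_k}^2\Big)^{1/2}\le\sqrt3\,\big(\sqrt N\,\mathcal E+3\sqrt N\,\mathcal E\big).$$

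Using (5.7) once more, we get

$$\|Y\|_*\le(4\sqrt3+1)\sqrt N\,\mathcal E\le8\sqrt N\,\mathcal E.$$

Together with (5.6), this yields $\|Y\|_*^2\le128N\|Y\|_*\|g\|_*$. $\square$

### 5.3. The main inequality

**Theorem 5.1.** *Let $A$ be a symmetric nonsingular $M$-matrix, and let $S_1,\dots,S_m$ be any cover in which each node lies in at most $N$ sets. Then*

$$\frac1{750N^2}\,B_{AS}\preceq B\preceq(1+\rho(T))A^{-1}\prec2A^{-1}.\tag{5.10}$$

*Proof.* The upper bounds follow from Lemma 5.1. Since $B$ is positive definite, it suffices to show that $B_{AS}r=\lambda Br$ with $r\ne0$ implies $\lambda\le750N^2$. Put $v=Br\ne0$ and $p=A^{-1}r$.

*Step 1: local solutions in terms of $v$.* We have $(I-T)p=v$, so $p=\sum_{k\ge0}T^kv$. By (5.2) and the strong Markov property, $p_x=\mathbb E_x\sum_{s\in C(0)}v(X_s)$, and

$$(G_ir)_x=\mathbb E_x\Big[\sum_{s\in C(0)}v(X_s)-\sum_{s\in C(\tau_i)}v(X_s)\Big]\qquad(x\in S_i).\tag{5.11}$$

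*Step 2: choice of $g$.* Cut the reversed trajectory into its pieces. This partitions $[0,\zeta)$ into covered intervals, formed from right to left, which we call backward pieces. For each backward piece $[t+1,t']$ with $t\ge0$, put

$$g_t=\max_{t<s\le t'}|v(X_s)|,$$

and put $g_t=0$ at all other times. Then $g_t$ is a bounded function of $X^{t+}$. The intervals $[t,t']$ are not covered, so a covered interval contains at most one nonzero $g_t$. Hence Lemma 5.3 applies. Moreover, since $\mathbb P$ is invariant under reversal,

$$\|g\|_*^2=\mathbb E\sum_{t<\zeta}g_t^2\le\|v\|_*^2.\tag{5.12}$$

If $\beta(s)<\zeta$, then the backward piece containing $\beta(s)$ does not contain $s$. Therefore

$$|v(X_{\beta(s)})|\le\sum_{s\le t<\beta(s)}g_t,\tag{5.13}$$

and this is trivially true when $\beta(s)=\zeta$.

*Step 3: cancellation.* If $\tau_i=\beta(0)$, the bracket in (5.11) equals $v(X_0)$. Otherwise $\tau_i<\beta(0)=b_1$. Then both cuttings contain $\eta_1$, by Lemma 5.2(a) if $b_1<\zeta$ and trivially if $b_1=\zeta$. They coincide from that time on. By (5.13), the modulus of the bracket is at most

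$$|v(X_0)|+|v(X_{\tau_i})|+2\sum_{t<\eta_1}g_t.$$

For $t<\zeta$ define

$$\xi_t=\max_{t\le s<\beta(t)}|v(X_s)|+\max_{t\le s<\beta(t)}g_s+Y_{\beta(t)},\qquad h_x=\mathbb E_x\xi_0.$$

At most one $g_t$ with $t<b_1$ is nonzero, and $\mathbb E_x\sum_{b_1\le t<\eta_1}g_t=\mathbb E_xY_{\beta(0)}$. Hence $|(G_ir)_x|\le2h_x$. Summing over $i\in L(x)$ gives

$$\lambda|v|\le2Nh.\tag{5.14}$$

*Step 4: estimate of $h$.* By (5.4), $\xi_t$ is a fixed function of $X^{t+}$. So on the event $\{t\in\Pi_k\}\in\mathcal F_t$ we have

$$h(X_t)=\mathbb E[\xi_t\mid\mathcal F_t]\le\mathbb E\Big[\max_{s\in\Pi_k}\xi_s\,\Big|\,\mathcal F_t\Big].$$

Doob's inequality [10] states that $\mathbb E\sup_t(\mathbb E[K\mid\mathcal F_t])^2\le4\,\mathbb EK^2$ for every square integrable $K$. Applying it for each $k$ gives $\|h\|_*\le2\|\xi\|_*$.

If $t\in\Pi_k$, then $[t,\beta(t))\subseteq\Pi_k\cup\Pi_{k+1}$ and $\beta(t)\in\Pi_{k+1}\cup\Pi_{k+2}\cup\{\zeta\}$. By Lemma 5.3 and (5.12),

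$$\|\xi\|_*\le\sqrt2\,\big(\|v\|_*+\|g\|_*+\|Y\|_*\big)\le130\sqrt2\,N\|v\|_*.$$

Now (5.14) gives $\lambda\|v\|_*\le520\sqrt2\,N^2\|v\|_*$. Since $\|v\|_*>0$ and $520\sqrt2<750$, the theorem follows. $\square$

We now drop the normalization of Section 5.1, and write $\operatorname{cond}$ for the ratio of the extreme eigenvalues.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $G_0=R_0^T(R_0AR_0^T)^{-1}R_0$, where $R_0$ is any matrix of full row rank, or let $G_0=0$. Then*

$$\operatorname{cond}((B+G_0)A)\le2250N^2\operatorname{cond}((B_{AS}+G_0)A).$$

*Proof.* By (5.10), $(B_{AS}+G_0)/(750N^2)\preceq B+G_0\preceq3A^{-1}$. Moreover, $\lambda_{\max}((B_{AS}+G_0)A)\ge\lambda_{\max}(G_1A)=1$. $\square$

For instance, consider any setting in which two-level AS has the classical bound $C(1+H/\hat\delta)$ [4,14], with subdomain diameter $H$, overlap width $\hat\delta$ and bounded $N$. If the stiffness matrix is an $M$-matrix, then $B+G_0$ has a bound of the same form. The coefficient independent bounds for spectral coarse spaces [11] transfer in the same way.

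**Remark 5.1.** Symmetry has two consequences for the NCP. First, $T$ is self-adjoint in the $A$-inner product, and $\|\,|e|\,\|_A\le\|e\|_A$ for every $e$. So (3.2) and Lemma 5.1 give

$$\|u^k-\bar u\|_2\le\lambda_{\min}(A)^{-1/2}\Big(1-\frac{\lambda_{\min}(B_{AS}A)}N\Big)^k\|u^0-\bar u\|_A.$$

The rate does not depend on $\phi$ or $f$. It is mesh-independent whenever $\lambda_{\min}(B_{AS}A)/N$ is bounded below.

Second, active set Newton methods for (1.1) lead to matrices $\hat A=R_V(A+\Lambda)R_V^T$ with $\Lambda\ge0$ diagonal. These are again symmetric $M$-matrices, so Theorem 5.1 applies with the cover $\{S_i\cap V\}$. Lemma 2.1 also gives $0\le\hat T\le R_VTR_V^T$. Hence $\operatorname{cond}(\hat B\hat A)\le(1+\rho(T))/(1-\rho(T))$ for all $V$ and $\Lambda$.

## 6. Examples

**Example 6.1 (the order $N^2$ is necessary).** Let $K$ be the adjacency matrix of the complete bipartite graph with $N$ nodes on each side, and let $A=aI-K$ with $a>N$. Take the $N^2$ edges as subdomains. Each node lies in $N$ of them, and $B=B_{AS}-(N-1)a^{-1}I$. Let $r$ equal $1$ on one side and $-1$ on the other. Then

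$$r^TB_{AS}r=\frac{2N^2}{a+1},\qquad r^TBr=\frac{2N^2}{a+1}-\frac{2N(N-1)}a.$$

As $a\downarrow N$, the ratio of these numbers tends to $N^2$. So $750N^2$ in (5.10) cannot be replaced by any number smaller than $N^2$.

**Example 6.2 (positive definiteness of $A$ is not enough).** Let the nodes be the six two-element subsets of $\{1,2,3,4\}$, and let $S_i$ consist of those containing $i$. For $A=\mathbf 1\mathbf 1^T+\varepsilon I$ with $0<\varepsilon<1$,

$$\mathbf 1^TB\mathbf 1=\frac{12}{3+\varepsilon}-\frac6{1+\varepsilon}<0.$$

Thus Theorem 5.1 fails for general symmetric positive definite matrices, even when $N=2$.

**Example 6.3 (a strict gain over RAS).** Let $A=I-\mu P$, where $0<\mu<1$ and $(Pu)_x=u_{x+1}$ with indices modulo $n\ge2\delta+2$. Take $S_{i,0}=\{i\}$ and $S_i=\{i-\delta,\dots,i+\delta\}$. The RAS iteration matrix is $(\mu P)^{\delta+1}$, whereas $T=(\mu P)^{2\delta+1}$. So Theorem 4.1(iii) is sharp, and for large $\delta$ Algorithm 2.1 needs about half as many steps as RAS.

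**Example 6.4 (larger subdomains can slow down RAS).** Use the same matrix with $n=4$ and $S_{i,0}=\{i\}$. Let

$$S_1=\{1\},\qquad S_2=\{2,3,4\},\qquad S_3=\{3\},\qquad S_4=\{4\}.$$

The only cycle in the graph of the RAS iteration matrix is $1\to2\to1$. It has weight $\mu^4$, so the spectral radius is $\mu^2$. After $S_1$ is enlarged to $\{1,2\}$, the only cycle is $1\to3\to4\to1$, and the spectral radius rises to $\mu^{4/3}$. By Theorem 4.1(ii), this cannot happen for Algorithm 2.1.

## 7. Conclusion

For $M$-matrix problems, the question of a symmetric RAS method raised in [16] has a positive answer, at the cost of local solves on the intersections of the subdomains. Algorithm 2.1 converges globally for (1.1) without damping or a partition of unity. It dominates RAS and is monotone in the overlap, in the sense of Theorem 4.1. When $A$ is symmetric, its linear form is a positive definite preconditioner that inherits the one-level and two-level condition number bounds of AS up to a factor $O(N^2)$.

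Several questions remain. Our comparisons count iterations, and we have not tested numerically when the additional solves pay off in computing time. The constant $750$ has not been optimized, and we do not know whether $B_{AS}\preceq N^2B$ always holds for symmetric $M$-matrices. Finally, Example 6.2 rules out a purely algebraic extension to all positive definite matrices, but it leaves open an extension to higher order elements or elasticity under geometric assumptions.
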